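\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pk}{\mathcal{P}_\kappa}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Oracle Complexity of Nonsmooth Implicit Differentiation:\\ Acceleration Forces Exploding Derivatives}
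\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of differentiating the solution of a strongly convex problem whose gradient is only piecewise smooth. Known rates for iterative differentiation (ITD) and approximate implicit differentiation (AID) degenerate when the solution is close to a kink. We ask instead for a uniform guarantee: the computed Jacobian should integrate to the increments of the solution map up to an error $\epsilon$, and should have size at most $S$. For condition number $\kappa$ and unrestricted dimension, we prove that the optimal number of oracle calls, over all adaptive randomized algorithms, is
\[
\Theta\Big(\sqrt{\kappa}\,\log\frac1\epsilon+\frac{\kappa\log^2(1/\epsilon)}{\log(S/\epsilon)}\Big).
\]
With derivatives of polynomial size, differentiating therefore costs $\kappa$ while solving costs $\sqrt\kappa$, up to logarithms. The optimum is attained by ITD, whereas AID has a constant worst-case error for every fixed budget. It follows that any solver with path differentiable updates that beats gradient descent by a large factor $a$ has derivatives of size $\exp(\Omega(a))$ on some problem. The lower bound rests on a connection with the estimation of unseen species.
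\end{abstract}

\section{Introduction}

This paper concerns the cost of computing the Jacobian of the solution $w(\lambda)$ of the fixed point equation
\begin{equation}\label{eq:fp}
w(\lambda)=\Phi(w(\lambda),\lambda),\qquad \Phi(w,\lambda)=w-\kappa^{-1}\nabla_w f(w,\lambda),
\end{equation}
where $f(\cdot,\lambda)$ is $1$-strongly convex with $\kappa$-Lipschitz gradient and $\Phi$ is only piecewise differentiable. Regularized linear models with the squared hinge loss or the Huber loss lead to maps of this kind. The Jacobian of $w$ is needed to tune hyperparameters by gradient methods \citep{pedregosa2016,franceschi2018} and to use a minimization problem as a layer of a larger model.

The two standard methods are iterative differentiation (ITD), which applies the chain rule to the steps of a solver, and approximate implicit differentiation (AID), which linearizes \eqref{eq:fp} at an approximate solution. \citet{bolte2022} proved that for nonsmooth contractions ITD converges to a conservative derivative of $w$. \citet{grazzi2024} then obtained explicit rates for both methods, essentially of order $e^{-t/\kappa}$ after $t$ steps, with AID having the better bound.

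Two questions remain. First, those rates contain a factor $M_\lambda/R_\lambda$, where the margin $R_\lambda$ is the radius of a ball around the solution in which no new piece of $\Phi$ becomes active. This factor is unbounded as $\lambda$ varies, and \citet[Section~6]{grazzi2024} single it out as an obstacle to the analysis of bilevel algorithms. What can be guaranteed without it? Second, the method of \citet{nesterov1983} solves \eqref{eq:fp} in about $\sqrt\kappa$ steps. When $\Phi$ is Lipschitz smooth, one more evaluation of its Jacobian then gives the derivative of $w$. Is differentiating still as cheap as solving in the presence of kinks?

We answer both questions. A conservative derivative is characterized by the fact that it integrates to the increments of the function along curves. We require this property up to an error $\epsilon$, together with a bound $S$ on the size of the output, and we compute the resulting oracle complexity.

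\paragraph{Contributions}
\begin{itemize}
\item We prove upper and lower bounds that match, up to universal constants, jointly in $\kappa$, $\epsilon$ and $S$ (Theorem~\ref{th:main}). The lower bound covers every adaptive randomized algorithm with access to $\Phi$ and to its full Jacobian. It already holds for piecewise affine maps.
\item We show that uniform guarantees reverse the ranking of the two methods. ITD through plain gradient descent is optimal among all algorithms when $S$ is at most a fixed power of $1/\epsilon$. AID has a constant worst-case error for every solver and every fixed budget (Corollary~\ref{cor:aid}), and can report a decrease of a bilevel objective that increases (Corollary~\ref{cor:bilevel}).
\item We show that exploding derivatives are a necessary price of acceleration. Every solver with path differentiable updates that reaches a small fixed accuracy in $t\ll\kappa$ steps has derivatives of size $\exp(\Omega(\kappa/t))$ on some problem (Corollary~\ref{cor:solvers}). Applying momentum only occasionally attains this tradeoff.
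\end{itemize}

\paragraph{Related Work}
The closest results are the upper bounds of \citet{bolte2022} and \citet{grazzi2024}. \citet{bertrand2022} and \citet{mehmood2022} give rates for proximal methods that apply after the active set has been identified. The transient growth of unrolled derivatives in the smooth case is studied by \citet{scieur2022} and \citet{mehmood2026}.

Instability is known for particular accelerated methods. \citet{bolte2022} exhibit diverging derivatives for the heavy ball method, and \citet{attia2021} prove that Nesterov's method can amplify perturbations exponentially. The tradeoff of \citet{chen2018} holds for general algorithms but is polynomial. \citet{attia2022} construct accelerated methods that are stable under the replacement of one training example. That perturbation has a prescribed positive size, so their result is compatible with ours.

Our proofs borrow three ideas. The moment matching argument is the one used by \citet{wu2019} for support size estimation, and our rate has the shape of their sample complexity. The hard instances are random versions of the laminates of homogenization theory \citep{allaire2002}. The optimal solver wraps acceleration around a stable inner method, in the spirit of \citet{lin2015}, and its convergence proof follows \citet{beck2009}.

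\section{Preliminaries}

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm and $\norm{\cdot}_*$ for the nuclear norm. The parameter set $\Lambda$ is the closed unit ball of $\R^m$. Curves are absolutely continuous. A \emph{great circle} is a curve $\gamma(s)=\lambda\cos s+e\sin s$, $s\in[0,2\pi]$, with $\lambda,e$ orthonormal. The number of ones in a binary vector $y$ is $|y|$. Definable means definable in the log-exp o-minimal structure.

\subsection{Conservative Derivatives}

\begin{definition}[\citealp{bolte2021}]
Let $F$ be locally Lipschitz. A locally bounded set-valued map $D_F$ with closed graph and nonempty values is a \emph{conservative derivative} of $F$ if, for every curve $\gamma$ and almost every $s$,
\begin{equation}\label{eq:cons}
(F\circ\gamma)'(s)=V\gamma'(s)\qquad\text{for all }V\in D_F(\gamma(s)).
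\end{equation}
If such a map exists, $F$ is \emph{path differentiable}.
\end{definition}

We use two facts from \citet{bolte2021}. The Clarke Jacobian of a locally Lipschitz definable map is a conservative derivative. Moreover, the chain rule applied to conservative derivatives gives a conservative derivative of the composition. In particular, the output of automatic differentiation through finitely many path differentiable steps satisfies \eqref{eq:cons}.

\section{Differentiating a Fixed Point Uniformly}

\paragraph{Main assumptions}
Throughout the paper $\kappa\ge9$ and $q=1-1/\kappa$. We denote by $\Pk$ the class of instances of \eqref{eq:fp}, with $w\in\R^d$ and $\lambda\in\R^m$, that satisfy the following.

\begin{assumption}\label{ass:main}\
\begin{enumerate}[label={\rm(\roman*)}]
\item For every $\lambda\in\Lambda$, $f(\cdot,\lambda)$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, and $\norm{w(\lambda)}\le1$.
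\item On a neighborhood of $\R^d\times\Lambda$, $\Phi$ is a definable continuous selection of finitely many definable Lipschitz smooth maps. It comes with a measurable selection $\Phi'=[\partial_1\Phi,\partial_2\Phi]$ of a conservative derivative such that $\norm{\partial_1\Phi}\le q$ and $\norm{\partial_2\Phi}\le1-q$.
\end{enumerate}
\end{assumption}

This is the deterministic setting of \citet{grazzi2024}, specialized to gradient steps and normalized so that $w$ is $1$-Lipschitz. We impose no bound on the margin or on the number of pieces. Our lower bounds use only the members of $\Pk$ with $m=d$ and
\begin{equation}\label{eq:relu}
f(w,\lambda)=F(w)-\ip{\lambda}{w},\qquad F(w)=\sum_i\ell_i(\ip{a_i}{w}),
\end{equation}
where the sum is finite and each $\ell_i$ is $C^1$ and piecewise quadratic with finitely many breakpoints. Then $\Phi$ is a ReLU network with one hidden layer, so we call these \emph{ReLU instances}.

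\paragraph{Algorithms}
Let $N\ge t\ge1$. An \emph{$(N,t)$-algorithm} receives $\lambda$ and a random seed. It adaptively queries at most $N$ points $x\in\R^d$. It obtains $\Phi(x,\lambda)$ at each of them, and may request the full matrix $\Phi'(x,\lambda)$ at up to $t$ of them. It then returns a matrix $J(\lambda)\in\R^{d\times m}$. Its rules are only required to be measurable.

ITD through $t$ steps of a solver is a $(t,t)$-algorithm, and truncating the backward pass lowers the second index. AID after a solver with a fixed budget is an $(N,1)$-algorithm. At an approximate solution $x$ it returns
\begin{equation}\label{eq:aid}
J(\lambda)=\sum_{0\le i<k}\partial_1\Phi(x,\lambda)^i\,\partial_2\Phi(x,\lambda),
\end{equation}
where $k=\infty$ corresponds to solving the linear system exactly.

\begin{definition}\label{def:main}
An algorithm is \emph{$(\epsilon,S)$-conservative} on an instance if $\EE\norm{J(\lambda)e}^2\le S^2$ for every $\lambda\in\Lambda$ and every unit vector $e$, and
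\begin{equation}\label{eq:approx}
\Big\lVert\,\EE\int_0^1J(\gamma(s))\gamma'(s)\,ds-\big[w(\gamma(1))-w(\gamma(0))\big]\Big\rVert\le\epsilon
\end{equation}
for every curve $\gamma\colon[0,1]\to\Lambda$ of length at most one.
\end{definition}

Condition \eqref{eq:approx} is mild, since errors may cancel along the curve and across seeds. It says that the computed derivatives predict how the solution moves. The true Jacobian has norm at most one, so $S$ measures how much larger the computed one is allowed to be.

Let $t^*(\kappa,\epsilon,S)$ be the least $t$ such that, for all dimensions $d$ and $m$, some $(t,t)$-algorithm is $(\epsilon,S)$-conservative on every instance in $\Pk$.

\begin{theorem}[Oracle complexity]\label{th:main}
There are universal constants $c_0,C_0>0$ such that for all $\kappa\ge9$, $0<\epsilon\le10^{-4}$ and $S\ge1$,
\[
c_0\,\T\le t^*(\kappa,\epsilon,S)\le C_0\,\T,\qquad
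\T=\T(\kappa,\epsilon,S):=\sqrt\kappa\,\log\frac1\epsilon+\frac{\kappa\log^2(1/\epsilon)}{\log(S/\epsilon)}.
\]
\end{theorem}

If $S$ is at most a fixed power of $1/\epsilon$, the complexity is $\Theta(\kappa\log(1/\epsilon))$, the cost of gradient descent. For fixed $\epsilon$, allowing $S$ to be polynomial in $\kappa$ saves only a factor $\log\kappa$. The accelerated cost $O(\sqrt\kappa\log(1/\epsilon))$ requires $S=\exp(\Omega(\sqrt\kappa\log(1/\epsilon)))$ for large $\kappa$. The next two sections give the two halves of the theorem in stronger forms.

\section{Optimal Iterative Differentiation}

Algorithm~\ref{alg:main} is a restarted accelerated method that applies momentum only once every $r$ gradient steps. Here $\Phi^r(\cdot,\lambda)$ is the $r$-fold composition of $\Phi(\cdot,\lambda)$, and $n$ sets the desired speedup.

\begin{algorithm}[ht]
\caption{ITD with occasional momentum}\label{alg:main}
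\begin{algorithmic}[1]
\STATE \textbf{Input:} $\lambda\in\Lambda$, integers $n,p\ge1$
\STATE $r\gets\lceil\kappa/n^2\rceil$, \ $x\gets0$
\FOR{$i=1$ \textbf{to} $p$}
\STATE $x_{-1}\gets x$, \ $x_0\gets x$
\FOR{$k=0$ \textbf{to} $4n-1$}
\STATE $x_{k+1}\gets\Phi^r\big(x_k+\frac{k-1}{k+2}(x_k-x_{k-1}),\lambda\big)$
\ENDFOR
\STATE $x\gets x_{4n}$
\ENDFOR
\STATE \textbf{Return} $x$ and its Jacobian $J(\lambda)$, computed by automatic differentiation
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Uniform ITD rates]\label{th:upper}
On every instance in $\Pk$ the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item After $t$ iterations of $\Phi$ from the origin, the distance to $w(\lambda)$ is at most $q^t$, and ITD is $(2q^t,1)$-conservative.
\item Algorithm~\ref{alg:main} makes $4np\lceil\kappa/n^2\rceil$ oracle calls, satisfies $\norm{x-w(\lambda)}\le2^{-p}$, and is $(2^{1-p},3^{4np})$-conservative.
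\end{enumerate}
In both cases \eqref{eq:approx} holds for curves of any length, and the size bound holds for $\norm{J(\lambda)}$ at every $\lambda\in\Lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. A block of $r$ gradient steps satisfies the same descent inequality as one step on a problem with smoothness constant $\kappa/r$. Gradient steps preserve a bound on the derivative, so only the extrapolations can amplify it.

\section{A Lower Bound for All Algorithms}

The lower bound counts only Jacobian evaluations, and it uses Definition~\ref{def:main} only along great circles.

\begin{theorem}\label{th:lower}
Let $0<\epsilon\le10^{-4}$, $S\ge1$, $K_0=\lceil2\log_2(S/\epsilon)\rceil+2$ and
\[
d\ge16N(t+1)^{K_0}(S/\epsilon)^4.
\]
Suppose that an $(N,t)$-algorithm satisfies the following for every ReLU instance of dimension $d$ and every great circle $\gamma$.
\begin{enumerate}[label={\rm(\alph*)}]
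\item\label{it:a} Inequality \eqref{eq:approx} holds on each arc of $\gamma$ of length at most one.
\item\label{it:b} $\frac1{2\pi}\int_0^{2\pi}\EE\norm{J(\gamma(s))\gamma'(s)}^2\,ds\le S^2$.
\end{enumerate}
Then $t\ge c_0\,\T(\kappa,\epsilon,S)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and its idea is as follows. Along each direction of a hidden orthonormal basis, the curvature of $F$ switches at random between $2$ and $\kappa-1$ on very thin slabs. Values of $\Phi$ see only the average curvature $h$, and the solution responds to $\lambda$ with average slope $1/h$. Since $N\ll d$, these values are informative in only a few directions. A Jacobian evaluation is informative in all directions, but in each of them it reveals just one coin flip, with success probability $(h-2)/(\kappa-3)$. The algorithm must therefore estimate $1/h$ from $t$ flips with small bias. When $t\ll\kappa$, every such estimator has a huge second moment.

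\paragraph{Consequences for accelerated solvers}
A \emph{path differentiable solver} with $t$ steps computes
\[
x_k=G_k\big(\lambda,\Phi(x_1,\lambda),\dots,\Phi(x_{k-1},\lambda)\big),\quad k=1,\dots,t+1,\qquad w_t(\lambda)=x_{t+1}.
\]
The $G_k$ are arbitrary path differentiable maps. They and the selections of their conservative derivatives may depend measurably on a seed. This includes momentum methods, arbitrary step size schedules, and learned optimizers built from Lipschitz definable layers.

\begin{corollary}[Acceleration forces exploding derivatives]\label{cor:solvers}
Let $0<\epsilon\le10^{-4}$. Suppose that, in every dimension, a path differentiable solver with $t$ steps satisfies $\EE\norm{w_t(\lambda)-w(\lambda)}\le\epsilon/2$ for all instances in $\Pk$ and all $\lambda\in\Lambda$. Set
\[
S=\epsilon\exp\big(c_0\,\kappa\log^2(1/\epsilon)/t\big).
\]
If $S\ge1$, there are a ReLU instance and a great circle $\gamma$ such that
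\[
\frac1{2\pi}\int_0^{2\pi}\EE\norm{(w_t\circ\gamma)'(s)}^2\,ds>S^2.
\]
\end{corollary}

A solver that is $a$ times faster than gradient descent has $t=\kappa\log(1/\epsilon)/a$, which gives $S=\epsilon^{1-c_0a}$. The conclusion concerns the actual derivative of the output, so it does not depend on how kinks are treated by the software.

The corollary also applies to methods for convex problems. Suppose that a path differentiable solver has objective error $O(L\norm{w(\lambda)}^2/t^{1+\alpha})$, $\alpha>0$, on convex functions with $L$-Lipschitz gradient. It then meets the hypothesis with $\epsilon=10^{-4}$ and $\kappa$ a small multiple of $t^{1+\alpha}$. Its derivatives must therefore reach $\exp(\Omega(t^\alpha))$.

\begin{remark}
For a deterministic solver, the Lipschitz constant of $w_t$ exceeds $S$ even on an instance with $O(t)$ breakpoints per function $\ell_i$. Take the instance constructed in the proof and a parameter at which the derivative exceeds $S$. Keep each $\ell_i'$ unchanged near $0$ and near the $t$ numbers $\ip{a_i}{x_k}$, and interpolate and extend it linearly elsewhere. The range of slopes does not grow, so the instance remains in $\Pk$, and $w_t$ is unchanged near that parameter.
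\end{remark}

\paragraph{Consequences for implicit differentiation}
Theorem~\ref{th:lower} shows that a more accurate solver cannot replace Jacobian evaluations at distinct points. For a single Jacobian the constants are explicit.

\begin{corollary}[AID has no uniform rate]\label{cor:aid}
Let $S\ge1$ and $d\ge32N(200S)^4$. No $(N,1)$-algorithm satisfies \ref{it:a} and \ref{it:b} with $\epsilon=1/200$ on all ReLU instances of dimension $d$. In particular, for any solver with a budget independent of the dimension and any $k\le\infty$, the estimator \eqref{eq:aid} violates \eqref{eq:approx} with $\epsilon=1/200$ on some ReLU instance and some arc of a great circle.
\end{corollary}

On the hard instances AID averages the inverse of the curvature, whereas the solution responds to the inverse of the average. This is consistent with the rates of \citet{grazzi2024}, in which the instance and the parameter are fixed before the budget.

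\begin{remark}[Scope]
The dimension in Theorem~\ref{th:lower} is polynomial in $N$ and $t$ for fixed $S/\epsilon$, with an exponent that grows like $\log(S/\epsilon)$. The number of pieces of the hard instance depends on the algorithm, and our proof does not bound it. Finally, the theorem concerns the Jacobian as an operator, which is what ITD and AID approximate. It does not cover perturbation methods \citep{domke2010,kwon2023}, which solve a new problem for each vector to be multiplied. For one direction known in advance, a difference quotient of two accelerated solves avoids the lower bound.
\end{remark}

\section{Application to Bilevel Optimization}

Consider the minimization over $\Lambda$ of $\varphi(\lambda)=E(w(\lambda),\lambda)$, where $E$ is path differentiable. From an approximate solution $x$ and an approximate Jacobian $J(\lambda)$ one forms the hypergradient estimate
\[
g(\lambda)=\partial_1E(x,\lambda)J(\lambda)+\partial_2E(x,\lambda).
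\]
Descent arguments in nonsmooth optimization integrate such estimates along the path of the parameters. The next result says when this is legitimate without information on the margin.

\begin{corollary}\label{cor:bilevel}\
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $E$ be $1$-Lipschitz in $w$. Let $x$ and $J$ come from either method of Theorem~\ref{th:upper}, run with distance bound $\epsilon/2$. Then for every instance in $\Pk$ and every curve $\gamma\colon[0,1]\to\Lambda$,
\[
\Big|\int_0^1g(\gamma)\gamma'\,ds-\big[\varphi(\gamma(1))-\varphi(\gamma(0))\big]\Big|\le\epsilon.
\]
\item Let $J$ be an AID estimator as in Corollary~\ref{cor:aid}. There are a ReLU instance, a linear $E$ and a curve of length at most one such that
\[
\EE\int_0^1g(\gamma)\gamma'\,ds<-\frac1{400}\qquad\text{and}\qquad\varphi(\gamma(1))-\varphi(\gamma(0))>\frac1{400}.
\]
\end{enumerate}
\end{corollary}

\section{Conclusions}

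We determined the oracle complexity of nonsmooth implicit differentiation under a guarantee that does not depend on the distance to kinks. ITD is optimal, a single Jacobian is never enough, and acceleration must be paid for by an exponential growth of the derivative. It remains open how the complexity depends on a prescribed bound on the number of pieces, and how small the dimension can be in Corollary~\ref{cor:solvers}.

\newpage
\appendix
\begin{center}{\Large\bf Appendices}\end{center}

Appendix~\ref{app:aux} contains three auxiliary lemmas. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds, which together give Theorem~\ref{th:main}. Appendix~\ref{app:cor} proves the corollaries.

\section{Auxiliary Lemmas}\label{app:aux}

We use a classical theorem of Chebyshev \citep[Section~2.11]{timan1963}. For $0<\alpha<\beta$, the uniform distance on $[\alpha,\beta]$ from $h\mapsto1/h$ to the polynomials of degree at most $K$ equals
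\[
\frac{\beta-\alpha}{2\alpha\beta}\Big(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\Big)^K.
\]
On $[2,2n^2]$, with $n\ge2$ real, this distance is
\begin{equation}\label{eq:Delta}
\Delta_{K,n}:=\frac14\Big(1-\frac1{n^2}\Big)\Big(\frac{n-1}{n+1}\Big)^K\ge\frac3{16}\,3^{-2K/n}.
\end{equation}
The inequality follows from the convexity of $x\mapsto\log\frac{1+x}{1-x}$ on $[0,1/2]$.

\begin{lemma}[Moment matching]\label{lm:moments}
Let $K\ge1$ be an integer, $n\ge2$ and $2n^2\le\kappa-1$. Set $\theta(h)=(h-2)/(\kappa-3)$. There are a probability measure $\nu$ on $[2,2n^2]$ and a measurable function $\psi$ with values in $\{-1,1\}$ with the following property. Let $h\sim\nu$ and, given $h$, let $Y\in\{0,1\}^t$ have independent Bernoulli entries of mean $\theta(h)$. Then
\[
\EE\Big[\frac{\psi(h)}h\Big]=\Delta_{K,n},\qquad
\sum_{y\in\{0,1\}^t}\big|\EE[\psi(h)\indic\{Y=y\}]\big|\le\vartheta,\qquad
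\PP(|Y|>K)\le\vartheta,
\]
where $\vartheta=\sum_{i>K}\binom ti(6n^2/\kappa)^i$. Moreover, $\vartheta=0$ if $t\le K$, and $\vartheta\le2^{-K}$ if $33n^2t\le K\kappa$.
\end{lemma}

\begin{proof}
By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $[2,2n^2]$ of total variation one that annihilates the polynomials of degree at most $K$ and satisfies $\int h^{-1}d\sigma=\Delta_{K,n}$. Take $\nu=|\sigma|$ and $\psi=d\sigma/d\nu$.

Since $\kappa\ge9$, we have $0\le\theta\le\min\{1,3n^2/\kappa\}$ on this interval. Expand each polynomial $\theta^{|y|}(1-\theta)^{t-|y|}$ in powers of $\theta$. Summed over $y$, the absolute values of the coefficients of $\theta^i$ give the coefficient of $\theta^i$ in $(1+2\theta)^t$, which is $\binom ti2^i$. The powers $i\le K$ integrate to zero against $\sigma$, and the second claim follows. The third follows from the union bound $\PP(|Y|>K)\le\binom t{K+1}(3n^2/\kappa)^{K+1}$. Finally, if $33n^2t\le K\kappa$, the inequality $\binom ti\le(\mathrm{e}t/i)^i$ bounds the $i$-th term of $\vartheta$ by $2^{-i}$.
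\end{proof}

The next two lemmas provide a small random perturbation that prevents an algorithm from reading the width of the slabs off its exact replies.

\begin{lemma}\label{lm:mask}
Let $\zeta_i(s)=s^i/(1+s^2)^{2N}$ for $0\le i<3N$. There is a finite set $\mathcal A\subset\R^d$ such that, with
\[
Z_\xi(x)=\sum_{a\in\mathcal A}\sum_{i=0}^{3N-1}\xi_{a,i}\,\zeta_i(\ip ax),
\]
the linear map $\xi\mapsto(\nabla Z_\xi(x_k),\nabla^2Z_\xi(x_k))_{k\le N}$ is onto $(\R^d\times\mathrm{Sym}_d)^N$ for all distinct $x_1,\dots,x_N$.
\end{lemma}

\begin{proof}
Take $(N^2+d)d$ generic vectors. Then any $d$ of them are linearly independent, and any $d(d+1)/2$ of the matrices $aa^\top$ span the space $\mathrm{Sym}_d$ of symmetric matrices. Each difference $x_k-x_l$ is orthogonal to at most $d-1$ of the vectors. Hence at least $d^2$ vectors $a$ give $N$ distinct projections $\ip a{x_k}$.

For each such $a$, Hermite interpolation lets us prescribe the first and second derivatives of $\sum_i\xi_{a,i}\zeta_i$ at all these projections. The gradient at $x_k$ is then an arbitrary combination of these vectors $a$, and the Hessian is an arbitrary combination of the matrices $aa^\top$, independently for each $k$.
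\end{proof}

\begin{lemma}\label{lm:adaptive}
Let the random vector $\xi$ have a continuous, compactly supported density $\chi$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For surjective $L$, the vector $L\xi$ has a density $\pi_L$ such that $\pi_L(z)$ is jointly continuous in $(L,z)$, and is bounded for $L$ near any given surjective matrix.
\item Let $\tau_k=L_k\xi+v_k$ for $k\le N$, where $L_k$ and $v_k$ are measurable functions of $\tau_1,\dots,\tau_{k-1}$. Write $L(\tau)$ and $v(\tau)$ for the stacked matrices and vectors. On the set where $L(\tau)$ is surjective, the law of $\tau$ has density $\pi_{L(\tau)}(\tau-v(\tau))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Append rows to $L$ to obtain an invertible matrix $\tilde L$. The same rows work for all nearby matrices, and $\pi_L(z)=|\det\tilde L|^{-1}\int\chi(\tilde L^{-1}(z,z'))\,dz'$.

(ii): We show by induction on $k$ that, where the first $k$ blocks form a surjective matrix, the prefix $(\tau_1,\dots,\tau_k)$ has the stated density. We show at the same time that, given this prefix, $\xi$ has density proportional to $\chi$ on the affine space defined by the $k$ equations. Given the prefix, $L_{k+1}$ and $v_{k+1}$ are constants. The conditional law of $(\tau_{k+1},\xi)$ is therefore the same as if all $k+1$ blocks had been fixed in advance. For fixed blocks, both statements follow from the change of variables in (i).
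\end{proof}

\section{Iterative Differentiation}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By \eqref{eq:cons}, the ITD output integrates along any curve to the increment of the computed solution. The error in \eqref{eq:approx} is thus at most twice the distance bound. Item (i) follows from the contraction property and from
\begin{equation}\label{eq:step}
\norm{\partial_1\Phi\,X+\partial_2\Phi}\le q\norm X+1-q\le\max\{1,\norm X\}.
\end{equation}

For (ii), let $B\ge1$ bound the norms of all Jacobians computed so far. By \eqref{eq:step} a gradient step preserves this bound, and an extrapolation raises it to at most $3B$. There are $4np$ extrapolations, so $\norm{J(\lambda)}\le3^{4np}$.

It remains to show that each outer iteration halves the distance to $w=w(\lambda)$. We omit $\lambda$. Smoothness and convexity give, for all $u,v$,
\[
f(\Phi(u))\le f(u)-\frac1{2\kappa}\norm{\nabla f(u)}^2\le f(v)+\frac\kappa2\big(\norm{u-v}^2-\norm{\Phi(u)-v}^2\big).
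\]
Averaging over $r$ consecutive steps, along which $f$ decreases, yields
\begin{equation}\label{eq:block}
f(\Phi^r(u))\le f(v)+\frac\kappa{2r}\big(\norm{u-v}^2-\norm{\Phi^r(u)-v}^2\big).
\end{equation}
Set $\alpha_k=2/(k+2)$, $z_0=x_0$ and $z_{k+1}=x_k+(x_{k+1}-x_k)/\alpha_k$. The extrapolated point in Algorithm~\ref{alg:main} is $u=(1-\alpha_k)x_k+\alpha_kz_k$. Apply \eqref{eq:block} with $v=(1-\alpha_k)x_k+\alpha_kw$ and write $\delta_k=f(x_k)-f(w)$. By convexity,
\[
\frac{\delta_{k+1}}{\alpha_k^2}\le\frac{1-\alpha_k}{\alpha_k^2}\,\delta_k+\frac\kappa{2r}\big(\norm{z_k-w}^2-\norm{z_{k+1}-w}^2\big).
\]
We have $\alpha_0=1$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$, so these inequalities telescope. Since $\kappa/r\le n^2$, for $k\ge1$
\[
\tfrac12\norm{x_k-w}^2\le\delta_k\le\frac{2n^2}{(k+1)^2}\norm{x_0-w}^2.
\]
Taking $k=4n$ gives $\norm{x_{4n}-w}\le\norm{x_0-w}/2$.
\end{proof}

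\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $p=\lceil\log_2(2/\epsilon)\rceil$. If $S<3^{4p}$, then $\log(S/\epsilon)=O(\log(1/\epsilon))$, and Theorem~\ref{th:upper}(i) with $t=\lceil\kappa\log(2/\epsilon)\rceil$ suffices. Otherwise use Algorithm~\ref{alg:main} with
\[
n=\min\big\{\lfloor(\log_3S)/(4p)\rfloor,\ \lceil\sqrt\kappa\,\rceil\big\}\ge1.
\]
It is $(\epsilon,S)$-conservative and makes at most $4p(n+\kappa/n)=O(p\sqrt\kappa+p^2\kappa/\log S)$ calls. In this case $S\ge1/\epsilon$, so $\log S\ge\frac12\log(S/\epsilon)$ and the count is $O(\T)$.
\end{proof}

\section{Lower Bound}\label{app:lower}

Fix an $(N,t)$-algorithm, a dimension $d\ge2$, a number $0<\epsilon\le1/100$, and $K,n,\nu,\psi$ as in Lemma~\ref{lm:moments}. We may assume that the rules of the algorithm are defined, and respect the budgets, for arbitrary replies. By adding unused queries, we may also assume that exactly $N$ distinct points are queried.

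\paragraph{The random instance}
Let $U=[u_1,\dots,u_d]$ be a uniformly random orthogonal matrix. Independently, draw $h_1,\dots,h_d$ i.i.d.\ from $\nu$, and set
\[
H=U\diag(h_j)U^\top,\qquad A=U\diag(\psi(h_j))U^\top.
\]
Independently again, draw the coefficients $\xi$ of Lemma~\ref{lm:mask} from a continuous density whose support is a ball so small that
\begin{equation}\label{eq:small}
\sum_{a,i}|\xi_{a,i}|\big(\norm a\,|\zeta_i'(0)|+\norm a^2\sup|\zeta_i''|\big)\le\epsilon.
\end{equation}

For a small $\delta>0$, let $\rho=\delta^{d+1}$ and $u_j^\delta=u_j+(\delta,\delta^2,\dots,\delta^d)$. Draw an offset $o$ uniformly from $[0,\rho)$. The \emph{cells} are the intervals $[o+l\rho,\,o+(l+1)\rho)$ for integers $|l|\le\rho^{-2}$. We define two families of $C^1$ piecewise quadratic functions on $\R$.
\begin{itemize}
\item The function $\ell_j$ has $\ell_j(0)=\ell_j'(0)=0$. Its second derivative equals $2+(\kappa-3)B_{j,l}$ on cell $l$, and $2$ outside the cells. Given the previous variables, the $B_{j,l}$ are independent Bernoulli variables of mean $\theta(h_j)$.
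\item The function $\zeta_i^\delta$ has the same value and slope at $0$ as $\zeta_i$. On each cell its second derivative equals the value of $\zeta_i''$ at the left endpoint, and outside the cells it is $0$.
\end{itemize}
Let $Z_\xi^\delta$ be $Z_\xi$ with each $\zeta_i$ replaced by $\zeta_i^\delta$. The instance is \eqref{eq:relu} with
\[
F=Q^\delta+Z^\delta_\xi,\qquad Q^\delta(x)=\sum_{j=1}^d\ell_j(\ip{u_j^\delta}x),
\]
and $\Phi'$ is the element of least Frobenius norm of the Clarke Jacobian.

We have $2\le\ell_j''\le\kappa-1$, and $\sum_ju_j^\delta(u_j^\delta)^\top\to I$ uniformly in $U$ as $\delta\to0$. By \eqref{eq:small}, for all small $\delta$ and every realization, the Hessians of $F$ have their spectra in $[3/2,\kappa]$ and $\norm{\nabla F(0)}\le\epsilon$. Hence $\norm{w(\lambda)}\le1$ on $\Lambda$. Since $\partial_2\Phi=I/\kappa$, the instance belongs to $\Pk$.

For bounded $s$ and small $\delta$, the variable $\ell_j'(s)$ has conditional mean $h_js$ and variance $O(\rho)$. Therefore, given $(U,h)$,
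\begin{equation}\label{eq:lln}
\nabla Q^\delta(x)\to Hx\quad\text{in $L^2$ as $\delta\to0$, uniformly for bounded $x$ and in $(U,h)$.}
\end{equation}

We run the algorithm at a parameter $\lambda$ drawn uniformly from the unit sphere, independently of the instance. Its replies are equivalent to values of $\nabla F$ and $\nabla^2F$. The \emph{view} of the algorithm consists of $\lambda$, the seed and the replies it receives.

\paragraph{An ideal oracle}
Given $(U,h)$, let the $Y_{k,j}$ be independent Bernoulli variables of mean $\theta(h_j)$, and set
\[
H_k=U\diag\big(2+(\kappa-3)Y_{k,j}\big)_{j\le d}\,U^\top.
\]
At the $k$-th distinct query point $x_k$, the \emph{ideal oracle} replaces $(\nabla F(x_k),\nabla^2F(x_k))$ by
\[
\big(Hx_k+\nabla Z_\xi(x_k),\ H_k+\nabla^2Z_\xi(x_k)\big).
\]

\begin{lemma}\label{lm:tv}
As $\delta\to0$, the joint law of $(U,h)$ and the view converges in total variation to the corresponding law under the ideal oracle.
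\end{lemma}

\begin{proof}
By dominated convergence we may fix $U$, $h$, $\lambda$ and the seed. Let $\tau\in(\R^d\times\mathrm{Sym}_d)^N$ list the gradients and Hessians at the distinct query points in order of appearance, including the Hessians that were not requested. The view is a function of $\tau$. So is the list $x(\tau)=(x_1,\dots,x_N)$, and $x_k$ depends only on $\tau_1,\dots,\tau_{k-1}$.

Let $L(x)$ be the surjective map of Lemma~\ref{lm:mask}. Applying Lemma~\ref{lm:adaptive}(ii) conditionally on the $H_k$ shows that under the ideal oracle $\tau$ has density
\[
p_0(\tau)=\EE\big[\pi_{L(x)}\big(\tau-(Hx_k,H_k)_{k\le N}\big)\big],\qquad x=x(\tau).
\]
Let $L^\delta(x)$ be the analogous map for $Z_\xi^\delta$, and let $v^\delta(x)=(\nabla Q^\delta(x_k),\nabla^2Q^\delta(x_k))_{k\le N}$. At breakpoints we define both using right second derivatives. Call $x$ \emph{good} if $L^\delta(x)$ is surjective and none of the projections $\ip{u_j^\delta}{x_k}$, $\ip a{x_k}$ is an endpoint of a cell. At good $x$ the actual replies equal $L^\delta(x)\xi+v^\delta(x)$. Applying Lemma~\ref{lm:adaptive}(ii) conditionally on $(o,B)$ shows that the actual law of $\tau$ dominates the measure with density
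\[
p_\delta(\tau)=\EE\big[\indic\{x\text{ is good}\}\,\pi_{L^\delta(x)}\big(\tau-v^\delta(x)\big)\big],\qquad x=x(\tau).
\]

Now fix $\tau$, and hence $x$. As $\delta\to0$ we have $L^\delta(x)\to L(x)$ uniformly in $o$. Thus, for small $\delta$, the list $x$ is good for almost every $o$.

For $k\ne l$, the quantity $\ip{u_j^\delta}{x_k-x_l}$ is a nonzero polynomial in $\delta$ of degree at most $d$. Its absolute value therefore exceeds $\rho=\delta^{d+1}$ for small $\delta$. Hence, for each $j$, the $N$ projections $\ip{u_j^\delta}{x_k}$ lie in different cells, and the Bernoulli variables attached to them are independent. Together with \eqref{eq:lln}, this shows that $v^\delta(x)$ converges in distribution to $(Hx_k,H_k)_{k\le N}$.

Lemma~\ref{lm:adaptive}(i) now gives $p_\delta(\tau)\to p_0(\tau)$. The total variation distance is at most $\int(p_0-p_\delta)_+$, which tends to zero by dominated convergence.
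\end{proof}

\begin{lemma}\label{lm:posterior}
Let $P=(t+1)^K$. Under the ideal oracle, $M_0=\EE[A\mid\text{view}]$ satisfies
\[
\frac1d\,\EE\norm{M_0}_*\le2\vartheta+\sqrt{\frac Pd}+\frac{4NP}d.
\]
\end{lemma}

\begin{proof}
Given $(U,h)$, the $H_k$ are i.i.d., and those not requested do not affect the view. We may therefore draw only $H_1,\dots,H_t$ and use $H_i$ for the $i$-th request at a new point. By Jensen's inequality, conditioning on additional information can only increase the quantity to be bounded.

For $y\in\{0,1\}^t$, let
\[
I_y=\{j:(Y_{1,j},\dots,Y_{t,j})=y\},\qquad V_y=\operatorname{span}\{u_j:j\in I_y\}.
\]
Reveal at the outset $\lambda$, the seed, $\xi$, $h$, the $Y_{k,j}$ and all the subspaces $V_y$. These determine $H_1,\dots,H_t$. Given this information, the restrictions $U_y\colon\R^{I_y}\to V_y$ of $U$ are independent uniformly random isometries. Moreover,
\[
H=\sum_yU_yD_yU_y^\top,\qquad A=\sum_yU_y\Psi_yU_y^\top,
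\]
where $D_y=\diag(h_j)_{j\in I_y}$ and $\Psi_y=\diag(\psi(h_j))_{j\in I_y}$ are known.

To answer a query $x$, reveal for each $y$ first $U_y^\top x$ and then $U_y(D_yU_y^\top x)$. Each step applies $U_y$ or its inverse to a known vector. A uniformly random isometry, conditioned on its value at a fixed vector, is a uniformly random isometry between the orthogonal complements. By induction, after all queries $U_y$ is known on a subspace $W_y$ of dimension at most $2N$. Its restriction to $W_y^\perp$ is conditionally uniform among the isometries onto $V_y\cap(U_yW_y)^\perp$.

Let $\Pi_y$ be the projection onto $W_y$. The conditional mean of $U_y\Psi_yU_y^\top$ is the sum of $U_y\Pi_y\Psi_y\Pi_yU_y^\top$ and of a multiple of the projection onto $V_y\cap(U_yW_y)^\perp$, whose trace is $\tr((I-\Pi_y)\Psi_y)$. The mixed terms vanish by symmetry under a change of sign. The nuclear norm of this mean is thus at most $|\tr\Psi_y|+4N$. It is also at most $|I_y|$.

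We use the first bound for the at most $P$ patterns with $|y|\le K$, and the second for the others:
\[
\EE\norm{M_0}_*\le\sum_{|y|\le K}\EE|\tr\Psi_y|+4NP+d\,\PP(|Y|>K).
\]
Here $\tr\Psi_y$ is a sum of $d$ independent copies of $\psi(h)\indic\{Y=y\}$, with $(h,Y)$ as in Lemma~\ref{lm:moments}. Hence
\[
\EE|\tr\Psi_y|\le d\,\big|\EE[\psi(h)\indic\{Y=y\}]\big|+\sqrt{d\,\PP(Y=y)}.
\]
Summing, and using Lemma~\ref{lm:moments} and the Cauchy--Schwarz inequality, proves the claim.
\end{proof}

\paragraph{Testing the algorithm along circles}
The view says almost nothing about $A$. We now show that \ref{it:a} forces the output to be correlated with $A$.

\begin{proposition}\label{prop:core}
Let $S\ge1$ and $d\ge16N(t+1)^K(S/\epsilon)^4$. Assume that either $t\le K$, or both $33n^2t\le K\kappa$ and $2^{-K}\le\frac14(\epsilon/S)^2$. If the algorithm satisfies \ref{it:a} and \ref{it:b} on the instances above for all small $\delta$, then $\Delta_{K,n}\le12\epsilon$.
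\end{proposition}

\begin{proof}
Fix a realization of the instance and a great circle $\gamma$. Define
\[
R(s)=\int_0^s\EE[J(\gamma(s'))]\gamma'(s')\,ds'-w(\gamma(s))+w(\gamma(0)),
\]
where the expectation is over the seed. The integral exists by \ref{it:b}. Splitting $[0,s]$ into at most seven intervals, \ref{it:a} gives $\norm{R(s)}\le7\epsilon$. Since $\gamma''=-\gamma$ and $\norm A=1$, integration by parts gives
\[
\Big|\int_0^{2\pi}\ip{A\gamma'}{R'}\Big|=\Big|\ip{A\gamma'(2\pi)}{R(2\pi)}+\int_0^{2\pi}\ip{A\gamma}R\Big|\le7(1+2\pi)\epsilon\le2\pi\cdot9\epsilon.
\]
In the same way, $\int_0^{2\pi}\ip{A\gamma'}{(w\circ\gamma)'}=\int_0^{2\pi}\ip{A\gamma}{w\circ\gamma}$.

Now let $\gamma$ be generated by a uniformly random orthonormal pair $(\lambda,e)$, independent of the instance and the seed. For each $s$, the pair $(\gamma(s),\gamma'(s))$ has the law of $(\lambda,e)$. Averaging over the circle and the instance yields
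\begin{equation}\label{eq:test}
\EE\ip{A\lambda}{w(\lambda)}\le9\epsilon+\EE\ip{Ae}{J(\lambda)e}.
\end{equation}

\emph{Left side of \eqref{eq:test}.} By strong convexity, $\norm{w(\lambda)-H^{-1}\lambda}\le\norm{\nabla F(H^{-1}\lambda)-\lambda}$. Since $\norm{H^{-1}\lambda}\le1$, \eqref{eq:small} and \eqref{eq:lln} bound the mean of this quantity by $\epsilon+o(1)$ as $\delta\to0$. Also,
\[
\EE\ip{A\lambda}{H^{-1}\lambda}=\frac1d\,\EE\tr(AH^{-1})=\Delta_{K,n}.
\]
The left side is therefore at least $\Delta_{K,n}-\epsilon-o(1)$.

\emph{Right side of \eqref{eq:test}.} Let $M_\delta=\EE[A\mid\text{view}]$ for the actual oracle. We have
\[
\EE\norm{M_\delta}_*=\sup_X\EE\tr(X^\top A),
\]
where $X$ ranges over the matrix-valued functions of the view with $\norm X\le1$. The integrands are bounded by $d$, so Lemma~\ref{lm:tv} gives $\EE\norm{M_\delta}_*\to\EE\norm{M_0}_*$. Our assumptions give $\vartheta\le\frac14(\epsilon/S)^2$, and they bound each of the other two terms in Lemma~\ref{lm:posterior} by $\frac14(\epsilon/S)^2$. Hence $\EE\norm{M_0}_*\le d(\epsilon/S)^2$.

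Given $\lambda$, the vector $e$ is uniform on the unit sphere of $\lambda^\perp$ and is independent of $A$ and the view. Since $\norm{M_\delta}\le1$,
\[
\EE\norm{M_\delta e}^2\le\frac{\EE\norm{M_\delta}_F^2}{d-1}\le\frac{\EE\norm{M_\delta}_*}{d-1}\le2(\epsilon/S)^2+o(1).
\]
The matrix $J(\lambda)$ is a function of the view, and averaging \ref{it:b} gives $\EE\norm{J(\lambda)e}^2\le S^2$. By the Cauchy--Schwarz inequality,
\[
\EE\ip{Ae}{J(\lambda)e}=\EE\ip{M_\delta e}{J(\lambda)e}\le\sqrt2\,\epsilon+o(1).
\]
Letting $\delta\to0$ in \eqref{eq:test} gives $\Delta_{K,n}\le(10+\sqrt2)\epsilon\le12\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower} and of the lower bound in Theorem~\ref{th:main}]
If $K\le\frac n5\log(1/\epsilon)$, then \eqref{eq:Delta} and $\epsilon\le10^{-4}$ give $\Delta_{K,n}\ge\frac3{16}\sqrt\epsilon>12\epsilon$. For every such admissible pair with $K\le K_0$, both alternatives in Proposition~\ref{prop:core} must therefore fail. Set
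\[
n_0=\frac{5K_0}{\log(1/\epsilon)},\qquad n_1=\sqrt{\frac{\kappa-1}2}.
\]
Both numbers are at least $2$.

If $n_0\le n_1$, take $(K,n)=(K_0,n_0)$. Since $2^{-K_0}\le\frac14(\epsilon/S)^2$, we obtain
\[
t>\frac{K_0\kappa}{33n_0^2}=\frac{\kappa\log(1/\epsilon)}{165\,n_0}.
\]
If $n_0>n_1$, take $n=n_1$ and $K=\lfloor\frac{n_1}5\log(1/\epsilon)\rfloor$, so that $1\le K\le K_0$. Using $n_1^2\ge\kappa/3$, we obtain
\[
t\ge K+1>\frac{n_1}5\log(1/\epsilon)\ge\frac{\kappa\log(1/\epsilon)}{15\,n_1}.
\]
In both cases $t>\frac1{330}\kappa\log(1/\epsilon)\,(n_0^{-1}+n_1^{-1})$. As $K_0=O(\log(S/\epsilon))$ and $n_1\le\sqrt\kappa$, this is at least $c_0\T$ for a universal $c_0>0$.

An $(\epsilon,S)$-conservative algorithm satisfies \ref{it:a} and \ref{it:b}. Taking $N=t$ and $d$ large gives $t^*\ge c_0\T$.
\end{proof}

\section{Solvers, AID and Bilevel Optimization}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:solvers}]
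Automatic differentiation through the solver is a $(t,t)$-algorithm. By \eqref{eq:cons}, for every seed its output satisfies $J(\gamma)\gamma'=(w_t\circ\gamma)'$ almost everywhere along each curve. Suppose that the conclusion fails. Then \ref{it:b} holds on all ReLU instances. The accuracy of the solver at the two ends of an arc gives \ref{it:a}. In a large enough dimension, Theorem~\ref{th:lower} yields
\[
t\ge c_0\T>\frac{c_0\,\kappa\log^2(1/\epsilon)}{\log(S/\epsilon)}=t,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aid}]
Apply Proposition~\ref{prop:core} with $t=K=1$, $n=2$ and $\epsilon=1/200$. Since $\Delta_{1,2}=1/16>12/200$, conditions \ref{it:a} and \ref{it:b} cannot both hold. The estimator \eqref{eq:aid} has norm at most $(1-q)\sum_{i\ge0}q^i=1$. It satisfies \ref{it:b} with $S=1$, so it violates \ref{it:a}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bilevel}]
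(i): By the chain rule, $g$ is a selection of a conservative derivative of $\lambda\mapsto E(x(\lambda),\lambda)$. This function differs from $\varphi$ by at most $\epsilon/2$ on $\Lambda$. Integrating \eqref{eq:cons} proves the claim.

(ii): Take the instance and the arc given by Corollary~\ref{cor:aid}. There is a unit vector $y$ such that the numbers
\[
\alpha=\Big\langle y,\ \EE\int_0^1J(\gamma)\gamma'\,ds\Big\rangle,\qquad\beta=\ip y{w(\gamma(1))-w(\gamma(0))}
\]
satisfy $\beta-\alpha>1/200$. The arc has distinct endpoints, so we can choose $z$ with $\ip z{\gamma(1)-\gamma(0)}=-(\alpha+\beta)/2$. For $E(w,\lambda)=\ip yw+\ip z\lambda$, the predicted change is $-(\beta-\alpha)/2$ and the true change is $(\beta-\alpha)/2$.
\end{proof}

\end{document}
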